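# The Exact Restricted Isometry Threshold of Multiple Orthogonal Least Squares at Reduced Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple orthogonal least squares (MOLS) is a greedy sparse recovery algorithm that selects $L$ indices per iteration. Wang and Li proved that it recovers all $K$-sparse signals within $K$ iterations if $\delta_{LK}<\sqrt L/(\sqrt K+2\sqrt L)$. We determine the exact threshold on the isometry constant $\delta_s$ for every $L\ge3$ and every order $2\le s\le 1+\theta_L(LK-1)$. Here $\theta_L>0$ does not depend on $K$, and $\theta_L=1-(9/L)^{2/5}$ for $L\ge14$. Recovery holds whenever
$$\delta_s<\frac{s-1}{LK-1},$$
and it can fail at equality. The formula is false for $L=2$. For every $L\ge2$ we also show that the constant $\sqrt{L/(K+2L-1)}$ of Kim and Shim already suffices at order $O(K+L^{3/2}\sqrt K)$, in place of $LK-L+2$.

## I. Introduction

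Sparse recovery asks for a vector $x\in\mathbb R^n$ with at most $K$ nonzero entries, given $m<n$ measurements $y=\Phi x$. Greedy methods such as orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) build the support of $x$ one index at a time. Wang and Li [1] introduced MOLS, which ranks the candidates as OLS does and accepts the best $L$ of them at once. Table I gives its noiseless form.

**Table I. The MOLS algorithm with zero residual tolerance**

| Step | Operation |
|---|---|
| Input | $\Phi$, $y$, $K$, and $L\le\min\{K,m/K\}$ |
| Initialize | $k=0$, $T^0=\emptyset$, $r^0=y$ |
| Identify | $S^{k+1}$ consists of $L$ indices $i\notin T^k$ with smallest $\lVert P^\perp_{T^k\cup\{i\}}y\rVert$, ties being broken arbitrarily |
| Update | $T^{k+1}=T^k\cup S^{k+1}$; $x^{k+1}$ is $\Phi_{T^{k+1}}^\dagger y$ on $T^{k+1}$ and zero elsewhere; $r^{k+1}=y-\Phi x^{k+1}$; increase $k$ |
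| Repeat | until $k=K$, or $r^k=0$ and $Lk\ge K$ |
| Output | the least squares fit $\hat x$ on the positions of the $K$ largest magnitudes of $x^k$ |

Guarantees for MOLS are usually expressed through the restricted isometry property (RIP). For unit-norm columns and $L\ge2$, the main theorem of [1] gives exact recovery under
$$\delta_{LK}<\frac{\sqrt L}{\sqrt K+2\sqrt L}.\tag{1}$$
Kim and Shim [2] relaxed this to
$$\delta_{LK-L+2}<\sqrt{\frac{L}{K+2L-1}}.\tag{2}$$
Kim, Wang, Nguyen and Shim [3] studied a joint sparse version of the algorithm. The case $L=1$ was settled at order $K+1$ in [4], [5].

Isometry constants independent of $K$ are known when OMP or OLS is given extra iterations [6], [7], and for a multiple-selection version of OMP [8]. A condition of this type for MOLS is stated in [3], and we discuss it in Section IV-A. We know of no earlier exact threshold for $K$-iteration recovery with $L\ge3$.

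This paper makes three contributions.

i) For $L\ge3$ and all orders up to a fixed fraction $\theta_L$ of $LK$, we prove that $\delta_s<(s-1)/(LK-1)$ guarantees exact recovery within $K$ iterations. The fraction tends to one as $L$ grows.

ii) We show that this bound cannot be increased for any such $s$, $K$ and $L$, and that the restriction $L\ge3$ is necessary.

iii) For every $L\ge2$ and $K\ge12$, we keep the constant in (2) and strictly lower its order.

Section II fixes the notation. Section III shows that the RIP survives projections much better than the standard estimate suggests. Section IV proves the recovery guarantees, Section V gives the counterexamples, and Section VI concludes.

## II. Preliminaries

### A. Notations

As in [1], the columns $\phi_i$ of $\Phi$ have unit norm and $L\le\min\{K,m/K\}$. We assume $L\ge2$ and put
$$N=LK.$$
The Euclidean norm is $\|\cdot\|$, a prime denotes transposition, and $\dagger$ denotes the Moore–Penrose inverse. The projection onto the span of the columns indexed by $A$ is $P_A$, and $P_A^\perp=I-P_A$.

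Let $T$ be the support of $x$. Its indices are called *correct*, and all others *wrong*. An iteration *fails* if it selects no correct index. After $k$ iterations, set
$$R_k=T\setminus T^k,\quad K_k=|R_k|,\quad X_k=\|x_{R_k}\|^2,\quad \sigma_k=\|x_{R_k}\|_1,$$
$$E_k=\|r^k\|^2,\quad \Delta_k=E_k-E_{k+1},\quad g^k=\Phi'r^k,\quad B_k=\Phi'P^\perp_{T^k}\Phi.$$
The *score* of $i\notin T^k$ is $|g_i^k|/\|P^\perp_{T^k}\phi_i\|$. Its square is the decrease in $E_k$ obtained by adding $i$ alone, so MOLS selects the $L$ largest scores [1, Proposition 1]. Let $G_k$ be the sum of the squared scores over $S^{k+1}$, and let $\omega_k=\min_{i\notin T^k}\|P_{T^k}^\perp\phi_i\|^2$.

### B. Definitions and Lemmas

**Definition 1 ([9]).** The isometry constant $\delta_s$ is the least $\delta\ge0$ such that $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $s$-sparse $v$.

If $\delta_s\le\delta$, the two matrices
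$$M_\pm=\delta I\pm(\Phi'\Phi-I)$$
have diagonal entries $\delta$, and their quadratic forms are nonnegative on $s$-sparse vectors.

**Lemma 1.** *Let $2\le s\le q$, $\delta_s\le\delta$ and $M\in\{M_+,M_-\}$. Let $z=\sum_{l=1}^q\zeta_le_{i_l}$, where the indices $i_l$ may repeat. Then*
$$z'Mz+\delta\,\frac{q-s}{s-1}\sum_{l=1}^q\zeta_l^2\ge0.\tag{3}$$
*In particular,*
$$\delta_q\le\frac{q-1}{s-1}\,\delta_s.\tag{4}$$

*Proof.* Keep a uniformly random set of $s$ of the $q$ terms of $z$. The resulting vector $\tilde z$ is $s$-sparse, so
$$0\le\mathbb E\,\tilde z'M\tilde z=\frac sq\,\delta\sum_l\zeta_l^2+\frac{s(s-1)}{q(q-1)}\Big(z'Mz-\delta\sum_l\zeta_l^2\Big).$$
This is (3). Distinct indices and $\delta=\delta_s$ give (4). ∎

Inequality (4) and this averaging argument appear in Koiran and Zouzias [10, Theorem 1]. We also need the version with repeated indices.

**Lemma 2.** *Suppose $\delta_N<1$ and $0\le k<l\le K$.*

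(a) *$E_k=\sum_{i\in R_k}x_ig_i^k$.*

(b) *$(g_i^k)^2\le\Delta_k$ for all $i$, and $(g_i^k)^2\le G_k/L$ for $i\notin T^{k+1}$. Moreover,*
$$\|g^k_{R_k}\|^2\le\max\{1,K_k/L\}\,G_k,\qquad \|g^k_{S^{k+1}}\|^2\ge\omega_kG_k.$$

(c) *Let $W=T^l\setminus T^k$. If the principal submatrix $(B_k)_{WW}$ has spectrum in $[\lambda_-,\lambda_+]$ with $\lambda_->0$, then*
$$\|g^k_W\|^2/\lambda_+\le E_k-E_l\le\|g_W^k\|^2/\lambda_-.$$

*Proof.* Part (a) holds because $E_k=\langle r^k,\Phi x\rangle$ and $g^k$ vanishes on $T^k$. For (b), $|g_i^k|$ lies between $\sqrt{\omega_k}$ times the score of $i$ and that score. The selected scores are the $L$ largest, and the square of each is at most $\Delta_k$. For (c), $r^k-r^l$ is the projection of $r^k$ onto the range of $P^\perp_{T^k}\Phi_W$. Hence $E_k-E_l=(g_W^k)'((B_k)_{WW})^{-1}g_W^k$. ∎

**Lemma 3.** *Suppose $\delta_N<1$, and continue the loop in Table I for all $K$ iterations, whatever the residual. If $T\subseteq T^K$, then MOLS with its usual stopping rule returns $x$.*

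*Proof.* At the actual stopping time $k$ we have $r^k=0$. The vector $x^k-x$ is supported on $T^K$, and any $N$ columns are linearly independent. Thus $x^k=x$, and the output step preserves it. ∎

In Section IV the loop is always continued in this way.

## III. Observation

The standard estimate for a projected matrix (see, e.g., [11, Lemma 5]) says that projecting out $q$ columns lowers the order of the RIP by $q$. This is why orders close to $LK$ appear in (1) and (2). Our starting point is that the order drops by only about $\delta q$.

**Proposition 1.** *Let $s\ge2$ and $\delta_s\le\delta$ with $0<\delta<1$. Let $|A|=q$, and let $v$ be supported outside $A$.*

(a) *If $v$ is $p$-sparse and $p+1+\delta(q-1)\le s$, then*
$$\big|\|P_A^\perp\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2.$$

(b) *If $\delta(q-1)\le s-2$ and $i\notin A$, then*
$$\|P_A\phi_i\|^2\le\delta^2\max\Big\{1,\frac q{s-1}\Big\}.$$

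(c) *If $\delta=(s-1)/(N-1)$ and $q<N$, then, with no sparsity assumption on $v$,*
$$\big|\|P_A^\perp\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2+\frac{N}{N-1}\cdot\frac{\|v\|_1^2}{N-q}.$$

Appendix A contains the proof. For $q\le s-1$, part (b) is [4, Lemma 3]. For $A=\emptyset$, part (c) is a form of Oliveira's transfer principle [12, Lemma 5.1], which rests on Maurey's empirical method. The new point in (c) is that projection only replaces $N$ by $N-q$ in the last denominator.

Suppose $\delta=(s-1)/(N-1)$ and $A=T^k$. Then part (a) applies whenever
$$p\le\delta L(K-k).\tag{5}$$
The projected matrix therefore keeps the constant $\delta$, at an order proportional to the number of remaining iterations. This is true even if $\Phi_{T^k}$ is nearly singular.

## IV. Exact Sparse Recovery with MOLS

### A. Main Results

Define
$$\theta_L=\begin{cases}1-(9/L)^{2/5},&L\ge14,\\[2pt] 10^{-6},&3\le L\le13.\end{cases}$$

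**Theorem 1.** *Let $3\le L\le K$, and let $s$ be an integer with $2\le s\le1+\theta_L(LK-1)$. If*
$$\delta_s<\frac{s-1}{LK-1},\tag{6}$$
*then MOLS recovers every $K$-sparse $x$ from $y=\Phi x$ within $K$ iterations.*

Theorem 3 below shows that (6) is sharp for each of these triples $(s,K,L)$. The fraction of orders covered, rounded down, is as follows.

| $L$ | 14 | 25 | 51 | 100 | 1000 |
|---|---|---|---|---|---|
| $\theta_L$ | 0.161 | 0.335 | 0.500 | 0.618 | 0.848 |

For instance, take $L=51$ and $K=1001$. Condition (1) requires $\delta_{51051}$ below about $0.156$, and (2) requires $\delta_{51002}$ below about $0.215$. Theorem 1 requires only $\delta_{25526}<1/2$, and $1/2$ is optimal at that order.

By (4), condition (6) implies $\delta_{LK}<1$. It allows $\delta_{LK}$ to be arbitrarily close to one, as is seen by slightly shrinking the off-diagonal Gram entries in Example 1 with $q=N$. Theorem 1 therefore cannot be obtained by combining (4) with a guarantee of the form $\delta_{LK}\le c<1$.

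The value $10^{-6}$ has not been optimized, and it makes Theorem 1 nonvacuous for $3\le L\le13$ only when $LK>10^6$. The next theorem applies at every problem size and includes $L=2$.

**Theorem 2.** *Let $2\le L\le K$, and put*
$$\delta=\sqrt{\frac L{K+2L-1}},\qquad s=\lceil K+L+\delta LK\rceil.$$
*If $\delta_s\le\delta$, then for every $K$-sparse $x$, MOLS selects a correct index in each iteration until all are found, and it returns $x$.*

For $K\ge12$ one checks that $1/L+(2L-1)/(LK)+\delta\le1$, so that $s\le LK-L+1$. Theorem 2 then contains both (1) and (2).

The introduction of [3] states that $\delta_{\lfloor7.8K\rfloor}\le0.155$ gives recovery in $\max\{K,\lfloor8K/L\rfloor\}$ iterations, which equals $K$ for $L\ge8$. Our results relate to that statement as follows.

- For $8\le L\le13$, it is not covered by our theorems.
- For $14\le L\le50$, it follows from Theorem 1. If $s=\lfloor 7.8K\rfloor$ is admissible, the bound in (6) exceeds $0.155$. Otherwise the largest admissible order is smaller, and its bound exceeds $0.156$.
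- For $L\ge52$, it cannot hold in that form. Theorem 3(b) gives a matrix with $\delta_{\lfloor7.8K\rfloor}<7.8/51<0.155$ on which MOLS does not recover $x$.

### B. Proof of Theorem 1

By (4), we may replace $s$ by the largest admissible order. Put $\delta=(s-1)/(N-1)$. Then
$$\delta_s<\delta,\qquad\delta_N<1,\qquad\theta_L-\frac1{N-1}<\delta\le\theta_L.\tag{7}$$
The analyses in [1], [2] rule out every failing iteration. As in [6]–[8], we allow failures. We measure their effect by the *deficit*
$$D_k=K_k-(K-k).$$
We have $D_0\le0$. If iteration $k+1$ selects $\ell$ correct indices, then
$$D_{k+1}=D_k+1-\ell.\tag{8}$$
By Lemma 3, it suffices to prove $D_K\le0$.

#### 1) The case $L\ge14$

Here $N\ge196$, so (7) gives $\delta>0.156$ and $\delta L>2$. Put
$$a=1-\delta,\qquad c=\frac{a^2L}{4(2-a)}.$$
Since $a^{5/2}L\ge9$ and $\sqrt a\,(2-a)\le\frac43\sqrt{2/3}<\frac98$, we have
$$c>2,\qquad 8c\sqrt a\ge9.\tag{9}$$

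For $k<K$, Proposition 1(a) and (5) give $\omega_k\ge a$ and
$$K_k\le2(K-k)\quad\Longrightarrow\quad E_k\ge aX_k.\tag{10}$$
Also $s>\delta L(K-1)\ge L$, so every $L\times L$ principal submatrix of $B_k$ has norm at most $1+\delta=2-a$. Lemma 2(b),(c) then yields $\Delta_k\ge aG_k/(2-a)$, and therefore
$$(g_i^k)^2\le\frac{G_k}L\le\frac{a\Delta_k}{4c}\qquad(i\notin T^{k+1}).\tag{11}$$

We use the following potential, which is suggested by Hardy's inequality:
$$V_k=\frac{\sigma_k^2}{X_k+E_k/a}=\max_{t\in\mathbb R}\big\{2t\sigma_k-t^2(X_k+E_k/a)\big\}.$$
We set $V_k=0$ if $R_k=\emptyset$. By Cauchy–Schwarz, $V_k\le K_k$. We claim that for $0\le k\le K$,
$$D_k\le0\quad\text{or}\quad V_k\ge c(D_k+7).\tag{12}$$
Either alternative gives $2D_k\le K_k$, that is, $K_k\le2(K-k)$. At $k=K$ this says $K_K=0$, as required.

We prove (12) by induction. It holds at $k=0$. Assume it at some $k<K$, and suppose $D_{k+1}\ge1$, since otherwise there is nothing to prove. Then $R_k\ne\emptyset$ and $D_k\ge0$, and (10) applies. Let
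$$t=\frac{\sigma_k}{X_k+E_k/a},\qquad\text{so that}\qquad V_k=t\sigma_k,\qquad tE_k\ge\frac{a\sigma_k}2.$$
Using this $t$ in the maximum that defines $V_{k+1}$ gives
$$V_{k+1}\ge V_k+\frac{t^2\Delta_k}a-\sum_{i\in T\cap S^{k+1}}t|x_i|\,\big(2-t|x_i|\big).\tag{13}$$
Each term of the sum is at most one.

Let $\ell=|T\cap S^{k+1}|$. When $\ell\le1$, let $\xi$ be the magnitude of the selected correct coefficient, with $\xi=0$ if $\ell=0$. Lemma 2(a),(b) and (11) give
$$E_k\le\sqrt{\Delta_k}\,\Big(\xi+\sigma_k\sqrt{\frac a{4c}}\Big).\tag{14}$$
Multiplying by $t$ and writing $\eta=t\xi$, we obtain
$$\frac{t^2\Delta_k}a\ge\Big(\frac{2\eta}{V_k\sqrt a}+\frac1{\sqrt c}\Big)^{-2}\qquad(\ell\le1).\tag{15}$$
There are four cases.

- **$\ell\ge2$.** By (8), $D_k\ge1$. From (13) and $c>2$ we get $V_{k+1}\ge V_k-\ell\ge V_k-c(\ell-1)\ge c(D_{k+1}+7)$.

- **$\ell=1$.** Here $D_k=D_{k+1}\ge1$, so $V_k\sqrt a\ge8c\sqrt a\ge9$. For $0\le\eta\le2$ we have $\sqrt{\eta(2-\eta)}\le1$ and $\eta\sqrt{\eta(2-\eta)}\le3\sqrt3/4$. Hence
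$$\sqrt{\eta(2-\eta)}\,\Big(\frac{2\eta}9+\frac1{\sqrt2}\Big)\le\frac{\sqrt3}6+\frac1{\sqrt2}<1.$$
By (15), $t^2\Delta_k/a\ge\eta(2-\eta)$, and this is trivial for $\eta>2$. Thus (13) gives $V_{k+1}\ge V_k$.

- **$\ell=0$ and $D_k\ge1$.** Now (13) and (15) give $V_{k+1}\ge V_k+c\ge c(D_{k+1}+7)$.

- **$\ell=0$ and $D_k=0$.** We must show $V_{k+1}\ge8c$. By (14) and $\Delta_k\le E_k$,
$$a\sigma_k^2\ge4cE_k^2/\Delta_k\ge4cE_k\ge4caX_k.$$
So $K-k=K_k\ge4c>8$, and $K_{k+1}=K_k\le2(K-k-1)$. Thus (10) applies at time $k+1$. Since $\sigma_{k+1}=\sigma_k$,
$$V_{k+1}\ge\frac{a\sigma_k^2}{2E_{k+1}}\ge2c\,\frac{(\Delta_k+E_{k+1})^2}{\Delta_kE_{k+1}}\ge8c.$$

This proves (12).

#### 2) The case $3\le L\le13$

Now $1/(N-1)\le\delta\le10^{-6}$. For $k<K$ and $v$ supported outside $T^k$, Proposition 1(c) gives
$$|v'(B_k-I)v|\le\delta\|v\|^2+\nu_k\|v\|_1^2,\qquad\nu_k=\frac{1+\delta}{L(K-k)}.\tag{16}$$
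In particular, on any $p$ indices outside $T^k$, the eigenvalues of $B_k$ lie within $\delta+p\nu_k$ of one.

Call a time $k<K$ *regular* if $0\le D_k\le(K-k)/100$. At a regular time, the wrong indices in any large set have a smaller mean squared correlation than the missing correct ones.

**Proposition 2.** *Suppose $L\ge3$, $0<\delta\le10^{-6}$ and (16) holds. If $k$ is regular, then $\omega_k\ge0.66$ and $\|g^k_{R_k}\|^2\ge0.66E_k>0$. For every set $F$ disjoint from $T\cup T^k$,*
$$\|g_F^k\|^2\le\max\Big\{0.6\,|F|\,\frac{\|g^k_{R_k}\|^2}{K_k},\ 100\,\delta E_k\Big\}.\tag{17}$$

*Proof.* See Appendix B. ∎

Call a regular time $k$ *slow* if
$$100(D_k+20)\,G_k\le E_k.$$
Suppose, for a contradiction, that $D_K\ge1$. We will bound the decrease of the residual over a window of iterations in two ways. Window comparisons of this kind were used for OMP by Livshitz and Temlyakov [13].

**A slow time exists.** Let $k_0$ be the last time with $D_{k_0}\le0$. By (8), $D_{k_0}=0$ and iteration $k_0+1$ fails. Apply (17) with $F=S^{k_0+1}$. Since $R_{k_0}$ is disjoint from $T^{k_0+1}$, Lemma 2(b) gives
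$$0.66\,G_{k_0}\le\|g_F^{k_0}\|^2\le\max\{0.6\,G_{k_0},\,100\delta E_{k_0}\}.$$
Hence $G_{k_0}\le152\delta E_{k_0}\le E_{k_0}/2000$, and $k_0$ is slow.

**Choice of the window.** Let $k\ge k_0$ be the last slow time. Then $D_j\ge1$ for all $j>k$. Put
$$Z=D_k+20,\qquad\Lambda=\frac{E_k}{100Z}\ge G_k.$$
By Proposition 2 and Lemma 2(b), $66Z\Lambda\le\|g^k_{R_k}\|^2\le\max\{1,K_k/L\}\Lambda$. Thus $K_k\ge66LZ\ge198Z$, and consequently
$$K-k\ge197Z,\qquad\frac{\|g^k_{R_k}\|^2}{K_k}\le\frac\Lambda L.\tag{18}$$

Let $l$ be the first time after $k$ at which $D_l>D_k+Z/10$ or $l=k+2Z$. Put $p=l-k-1$. The deficit rises by at most one per iteration, so $p+1>Z/10\ge2$. Hence
$$Z/20\le p\le2Z-1.$$
For $k<j<l$ we have $D_j+20\le1.1Z$ and $K-j\ge195Z$. Such a time $j$ is regular but not slow, so
$$G_j>\frac{E_j}{110Z}\qquad(k<j<l).\tag{19}$$

By (8), the set $T^l\setminus T^{k+1}$ contains $h=p+D_{k+1}-D_l$ correct indices. If $D_l>D_k+Z/10$, then $D_l\ge D_{k+1}$ and $h\le p$. Otherwise $p=2Z-1$ and $h\le p+D_k\le3p/2$. In both cases $h\le Lp/2$.

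**Upper bound on the decrease.** Let $F$ consist of the $Lp-h\ge Lp/2$ wrong indices in $T^l\setminus T^{k+1}$. We have
$$100\delta E_k\le0.01Z\Lambda\le0.2p\Lambda\le0.6|F|\Lambda/L.$$
So (17) and (18) give $\|g_F^k\|^2\le0.6|F|\Lambda/L$. With $W=T^l\setminus T^k$, Lemma 2(b) yields
$$\|g_W^k\|^2\le G_k+\big(h+0.6(Lp-h)\big)\frac\Lambda L\le G_k+0.8\,p\Lambda.$$
Since $|W|\le2LZ$, (16) and (18) show that the eigenvalues of $(B_k)_{WW}$ are at least $0.989$. By Lemma 2(c),
$$E_k-E_l\le1.012\,G_k+0.81\,p\Lambda.\tag{20}$$
The right side is at most $2Z\Lambda=E_k/50$. Hence $E_j\ge0.98E_k$ for $k\le j\le l$.

**Lower bound on the decrease.** For $k\le j<l$ we have $K-j\ge3900$, so $\delta+L\nu_j<0.0003$. Lemma 2(b),(c) and (16) give $\Delta_j\ge0.999\,G_j$. Summing and using (19),
$$E_k-E_l\ge0.999\,G_k+0.999\cdot\frac{0.98}{1.1}\,p\Lambda\ge0.999\,G_k+0.89\,p\Lambda.\tag{21}$$

Together, (20) and (21) give $0.08\,p\Lambda\le0.013\,G_k\le0.013\,\Lambda$. This is impossible because $p\ge1$ and $\Lambda>0$. Hence $D_K\le0$, and Theorem 1 is proved. ∎

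### C. Proof of Theorem 2

We have $\delta_N<1$. This is immediate if $s\ge N$, and otherwise follows from (4) and $s-1>\delta N$.

Suppose $1\le K_k\le K-k$. We show that iteration $k+1$ does not fail; induction and Lemma 3 then finish the proof. Assume to the contrary that $F=S^{k+1}$ is disjoint from $T$. Since $\delta LK\ge1$,
$$|R_k\cup F|+1+\delta(Lk-1)\le K-k+L+1+\delta Lk\le s.$$
By Proposition 1(a), the principal submatrix of $B_k-I$ on $R_k\cup F$ has norm at most $\delta$. Applying it to $x_{R_k}$, extended by zero, gives
$$\|g_F^k\|^2\le\delta^2X_k-\big(\|g^k_{R_k}\|-\sqrt{X_k}\big)^2\le\frac{\delta^2}{1-\delta^2}\,\|g^k_{R_k}\|^2.$$
The last step maximizes over $\sqrt{X_k}$. The first inequality also shows that $g^k_{R_k}\ne0$.

On the other hand, Lemma 2(b) gives $\|g_F^k\|^2\ge\omega_kG_k\ge\omega_kL\|g^k_{R_k}\|^2/K_k$. Therefore
$$L(1-\delta^2)\,\omega_k\le\delta^2(K-k).\tag{22}$$
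We have $\omega_0=1$ and $\delta^2Lk/(s-1)\le k/K$. By Proposition 1(b), one of the following holds.

- $\omega_k\ge1-k/K$. Then (22) gives $L(1-\delta^2)\le\delta^2K=L-(2L-1)\delta^2$, which is false for $L\ge2$.
- $k\ge1$ and $\omega_k\ge1-\delta^2$. Then (22) gives $L(1-\delta^2)^2\le\delta^2(K-1)=L(1-2\delta^2)$, which is also false. ∎

## V. Sharpness of the Recovery Condition

### A. Main Results

**Theorem 3.** *In each of the following cases there are a matrix with unit-norm columns and a $K$-sparse signal that MOLS does not recover.*

(a) *$3\le L\le K$, $2\le s<LK$, and $\delta_s=\dfrac{s-1}{LK-1}$.*

(b) *$3\le L\le K$, $2\le s\le LK-L$, and $\delta_s=\dfrac{s-1}{LK-L}$. Here every least squares problem has a unique solution, and a correct index is never selected.*

(c) *$L=2$, $K\ge22$ is even, $20\le s<2K$, and $\delta_s\le\dfrac{4s+3}{9(K-1)}<\dfrac{s-1}{2K-1}$.*

In (a) the last least squares problem in the loop is rank deficient, and the pseudoinverse in Table I returns its minimum-norm solution. Part (b) shows that no other convention for this situation could raise the threshold by a factor of more than $(LK-1)/(LK-L)<K/(K-1)$. Part (c) shows that Theorem 1 fails for $L=2$ with any choice of $\theta_2>0$.

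### B. Proof of Theorem 3

Let $J$ denote an all-ones matrix of the appropriate size.

**Example 1 (parts (a) and (b)).** Let $q=N$ for (a) and $q=N-L+1$ for (b). Take $q$ unit vectors forming a regular simplex, with Gram matrix
$$\frac q{q-1}\Big(I-\frac Jq\Big).$$
Let $\Phi$ consist of two orthogonal copies of this simplex, so that $N\le m=2q-2<n=2q$. Then $\delta_s=(s-1)/(q-1)$. On the first copy, put $x_i=q^{-i}$ for $1\le i\le K$. All other entries of $x$ are zero, so the scores in the second copy always vanish.

We claim that iteration $k+1$ selects the index $k+1$ and $L-1$ wrong indices of the first copy, as long as that many remain. Suppose this has happened $k$ times. Then $d=q-Lk\ge L\ge3$ indices of the first copy are unselected.

On that copy, $\|\Phi z\|^2=\frac q{q-1}\min_\tau\|z-\tau\mathbf 1\|^2$. Minimizing over the selected coordinates shows that $B_k$ equals $\frac q{q-1}(I-J/d)$ on the unselected ones. Their scores are thus proportional to $|x_i-\bar x|$, where $\bar x$ is the mean of $x$ over these $d$ indices. Now
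$$\frac{x_{k+1}}q\le\bar x\le\frac q{q-1}\cdot\frac{x_{k+1}}3<\frac{x_{k+1}}2.$$
So the index $k+1$ has the largest score, the wrong indices come next, and the later correct indices have strictly smaller scores. This proves the claim.

For $q=N-L+1$, after $K-1$ iterations the set $T^{K-1}$ contains the whole first copy except the index $K$. Its columns form a basis for the span of that copy. Hence $r^{K-1}=0$, and MOLS stops without the index $K$. This proves (b).

For $q=N$, the residual is nonzero before iteration $K$, and $T^K$ is the whole first copy. On it, $x^K=x-\bar x_0\mathbf 1$, where $\bar x_0=\|x\|_1/q>x_K>0$. The $K$-th entry has magnitude less than $\bar x_0$, whereas $N-K\ge K$ wrong entries have magnitude $\bar x_0$. The output step therefore discards the index $K$. This proves (a).

**Example 2 (part (c)).** Put $\mu=1/(3(K-1))$. On $K$ correct and $K+2$ wrong indices, consider
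$$\Gamma=I+\mu\begin{pmatrix}I-J&2J\\2J&0\end{pmatrix}.$$
On $i$ correct and $j$ wrong indices, the nonzero eigenvalues of $\begin{pmatrix}-J&2J\\2J&0\end{pmatrix}$ are roots of $\lambda^2+i\lambda-4ij$. Their magnitudes are at most $b=\frac43(i+j)$, because $b^2-ib-4ij=\frac49(i-2j)^2\ge0$. So every $s\times s$ principal submatrix of $\Gamma-I$ has norm at most
$$\mu\Big(\frac{4s}3+1\Big)=\frac{4s+3}{9(K-1)}.$$
At $s=2K+2$ this is less than one, so $\Gamma$ is the Gram matrix of linearly independent unit vectors. The bound is below $(s-1)/(2K-1)$ exactly when $(s-15)(K-5)>63$, which holds here. To arrange $m<n$, append an orthogonal regular simplex with sufficiently many vertices.

Let $x$ equal one on the correct indices. The wrong columns of $\Gamma$ are orthonormal. After $j$ of them and nothing else have been selected, each remaining one has score $2K\mu>2/3$. Each correct index has score
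$$\frac{\frac23-4jK\mu^2}{\sqrt{1-4j\mu^2}}\le\frac23\sqrt{1-4j\mu^2}\le\frac23,$$
where the numerator is positive by Lemma 2(a). Thus the first $K/2+1$ iterations fail. The remaining iterations select at most $K-2$ indices, so $x$ is not recovered. ∎

## VI. Conclusion

For $L\ge3$ and $2\le s\le1+\theta_L(LK-1)$, the exact order-$s$ isometry threshold for $K$-iteration recovery with MOLS is $(s-1)/(LK-1)$. This is also the threshold at which $\delta_s$ guarantees that any $LK$ columns are linearly independent. In this range, the bound on $\delta_s$ that makes the least squares steps well posed already makes the algorithm correct. For all $L\ge2$, we also obtained the Kim–Shim constant at order $O(K+L^{3/2}\sqrt K)$.

We have not determined the largest possible $\theta_L$, the threshold at the remaining orders up to $LK$, or the exact threshold for $L=2$.

## Appendix A. Proof of Proposition 1

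Let $H=\Phi'\Phi-I$, which has zero diagonal. Given $u$ supported on $A$ and $1\le j<q$, restrict $u$ to a uniformly random $j$-element subset of $A$ and multiply by $q/j$. The resulting vector $\tilde u$ satisfies
$$\mathbb E\tilde u=u,\qquad\mathbb E\|\tilde u\|^2=\frac qj\|u\|^2,\qquad\mathbb E\,\tilde u'H\tilde u=\gamma\,u'Hu,\qquad\gamma=\frac{q(j-1)}{j(q-1)}\le1.\tag{A.1}$$

**Proof of (a).** The upper bound follows from $\|P_A^\perp\Phi v\|\le\|\Phi v\|$. For the lower bound, choose $u$ supported on $A$ with $\Phi(u+v)=P_A^\perp\Phi v$, and put $j=s-p\ge1$. If $j\ge q$, the RIP applies directly to $u+v$.

Otherwise $j-1\ge\delta(q-1)$, and (A.1) gives
$$\mathbb E\|\Phi\tilde u\|^2-\|\Phi u\|^2=\Big(\frac qj-\gamma\Big)\|u\|^2-(1-\gamma)\|\Phi u\|^2\le(1-\delta)\,\mathbb E\|\tilde u\|^2.$$
The vector $\tilde u+v$ is $s$-sparse, so
$$\begin{aligned}\|\Phi(u+v)\|^2&=\mathbb E\|\Phi(\tilde u+v)\|^2-\big(\mathbb E\|\Phi\tilde u\|^2-\|\Phi u\|^2\big)\\&\ge(1-\delta)\big(\mathbb E\|\tilde u\|^2+\|v\|^2\big)-(1-\delta)\,\mathbb E\|\tilde u\|^2=(1-\delta)\|v\|^2.\end{aligned}$$

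**Proof of (b).** Let $w$ be $(s-1)$-sparse and supported on $A$. Both $M_+$ and $M_-$ are positive semidefinite on $\operatorname{supp}(w)\cup\{i\}$. Cauchy–Schwarz gives $\langle\phi_i,\Phi w\rangle^2\le\delta\,w'M_\pm w$. Taking convex combinations,
$$\langle\phi_i,\Phi w\rangle^2\le\delta\big(\delta\|w\|^2+\tau\,w'Hw\big)\qquad(|\tau|\le1).\tag{A.2}$$
Choose $u$ supported on $A$ with $\Phi u=P_A\phi_i$, so that $\langle\phi_i,\Phi u\rangle=\|\Phi u\|^2$.

If $q\le s-1$, take $w=u$ and $\tau=\delta$ to get $\|\Phi u\|^4\le\delta^2\|\Phi u\|^2$.

Otherwise take $j=s-1$, $w=\tilde u$ and $\tau=\delta(q-1)/(j-1)$. The hypothesis ensures $j>1$ and $\tau\le1$. Jensen's inequality, (A.1) and (A.2) give
$$\|\Phi u\|^4\le\delta^2\,\frac qj\big(\|u\|^2+u'Hu\big)=\delta^2\,\frac qj\,\|\Phi u\|^2.$$

**Proof of (c).** Assume $v\ne0$, and put $\sigma=\|v\|_1$ and $d=N-q$. Draw $i_1,\dots,i_d$ independently with probabilities $|v_i|/\sigma$, and set
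$$\tilde v=\frac\sigma d\sum_{l=1}^d\operatorname{sgn}(v_{i_l})\,e_{i_l}.$$
For $u$ supported on $A$ and $M\in\{M_+,M_-\}$,
$$\mathbb E\,(u+\tilde v)'M(u+\tilde v)=(u+v)'M(u+v)+\frac{\delta\sigma^2-v'Mv}d.$$
The vector $u+\tilde v$ is a sum of $N$ coordinate terms whose squared coefficients add up to $\|u\|^2+\sigma^2/d$. Apply (3) to these $N$ terms, noting that $\delta(N-s)/(s-1)=1-\delta$. Taking expectations gives
$$(u+v)'M(u+v)+(1-\delta)\|u\|^2\ge\frac{v'Mv-\sigma^2}d.\tag{A.3}$$
The special case $A=\emptyset$, $d=N$ reads
$$v'M_\pm v\ge-\frac{\sigma^2}{N-1}.\tag{A.4}$$
With $M_-$, this gives $\|P_A^\perp\Phi v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2+\sigma^2/(N-1)$. This implies the upper bound in (c), since $d\le N$.

With $M_+$, the left side of (A.3) equals $\|\Phi(u+v)\|^2-(1-\delta)\|v\|^2$. By (A.4), the right side is at least $-N\sigma^2/((N-1)d)$. Minimizing over $u$ gives the lower bound. ∎

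## Appendix B. Proof of Proposition 2

We drop the index $k$ from $R$, $X$, $E$, $g$ and $\nu$. Let $z$ equal $x$ on $R$ and zero elsewhere, so that $g=B_kz$ and $E=z'B_kz$.

Regularity gives $1\le K_k\le1.01(K-k)$. Since $L\ge3$, it follows that $\nu K_k\le0.3367$. By (16),
$$\omega_k\ge0.66,\qquad0.66X\le E\le1.34X.$$
Lemma 2(a) and Cauchy–Schwarz give
$$\|g_R\|^2\ge E^2/X\ge0.66E>0.\tag{B.1}$$

To prove (17), assume $g_F\ne0$ and put $f=\max\{|F|,100\delta K_k\}$. Let $w$ be the positive multiple of $g_F$, extended by zero, with $\|w\|^2=K_kX/f$. Both $\|z\|_1$ and $\|w\|_1$ are at most $\sqrt{K_kX}$.

Write $Q(v)=v'(B_k-I)v$. We use an asymmetric polarization identity, in the spirit of Mo's analysis of OMP [14]:
$$5\,w'g=\tfrac{15}4(E-X)+Q(z/2+w)-Q(2z-w).$$
The supports of $z$ and $w$ are disjoint. Applying (16) to the last two terms gives
$$\begin{aligned}5\,w'g&\le3.75(E-X)+\delta\big(4.25X+2\|w\|^2\big)+(1.5^2+3^2)\,\nu K_kX\\&\le3.75E+\big(-3.75+4.25\delta+0.02+11.25\cdot0.3367\big)X\\&\le3.75E+0.058X\le3.84E.\end{aligned}$$
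Since $w'g=\|g_F\|\sqrt{K_kX/f}$ and $(3.84/5)^2<0.6$,
$$\|g_F\|^2\le0.6\,\frac f{K_k}\cdot\frac{E^2}X.$$
If $f=|F|$, then (B.1) gives the first term of (17). If $f=100\delta K_k$, then $E/X\le1.34$ gives the second. ∎
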